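# A SHARP THRESHOLD IN THE WORST-CASE RATE OF THE SUN–LIU CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Liu proved that the conjugate gradient method with $\beta_k=\|g_k\|/(t\|d_{k-1}\|)$ converges linearly for $t>1$, and they asked how $t$ should be chosen. With exact line search every $t>0$ is admissible. We study this case on smooth strongly convex functions with condition number $\kappa$ and any number of variables. We prove that the worst-case long-run relative decrease of $f-f^*$ per iteration is $(1+o(1))\min\{t^2/\sqrt\kappa,\,16/\kappa\}$ as $t\to0$, uniformly in $\kappa>1$. Thus the rate has a sharp threshold at $t=4\kappa^{-1/4}$. Up to absolute constant factors, the same formula holds for all $t>0$. For the Goldstein line search with fixed $\mu_1<1/2<\mu_2$, the decrease has exact order $1/\kappa$, uniformly in $t>1$.

*Key words and phrases.* Conjugate gradient method, exact line search, Goldstein line search, worst-case rate, lower bound.

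We study the problem
$$\min f(x),\quad x\in R^n, \tag{0.1}$$
where $f$ is $\mu$-strongly convex and its gradient $g$ is $L$-Lipschitz. This class is denoted by $\mathcal F_{\mu,L}$, and $\kappa=L/\mu>1$. The method of Sun and Liu [1] is
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\frac{\|g_k\|}{t\|d_{k-1}\|}\,d_{k-1}\quad(k\ge2), \tag{0.2}$$
where $g_k=g(x_k)$. Two rules for the step-length will be used.

(1) Exact line search: $\alpha_k$ minimizes $f(x_k+\alpha d_k)$.

(2) Goldstein line search: for given $0<\mu_1<\mu_2<1$, the step $\alpha_k>0$ satisfies
$$-\mu_1\alpha_kg_k^\top d_k\le f(x_k)-f(x_{k+1})\le-\mu_2\alpha_kg_k^\top d_k. \tag{0.3}$$

Let $x^*$ be the minimizer and $F_k=f(x_k)-f(x^*)$. We measure the guaranteed speed by
$$\Gamma(t,\kappa)=1-\limsup_{N\to\infty}\Big(\sup\frac{F_N}{F_1}\Big)^{1/N}. \tag{0.4}$$
Here the line search is exact, and the supremum is over all $n$, all $f\in\mathcal F_{\mu,L}$ and all $x_1\ne x^*$. Taking the supremum over all Goldstein runs instead defines $\Gamma_G(t,\kappa)$. Larger values mean faster convergence.

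For $t>1$, the proof of [1, Theorem 3.2] gives
$$\Gamma_G\ge 2\mu_1(1-\mu_2)\Big(\frac{t-1}{t+1}\Big)^2\kappa^{-2},$$
and the choice of $t$ is left open there. The best estimate known to us for exact line search comes from de Klerk, Glineur and Taylor [2, Theorem 5.1]. It uses only the angle between $d_k$ and $-g_k$, and it is tight for arbitrary directions with that angle. For small $t$ it gives $\Gamma\ge(1+o(1))t^2/\kappa$. For steepest descent the exact value is $4\kappa/(\kappa+1)^2$ [2].

Several related methods have been analyzed recently. Das Gupta et al. [3] bounded the rates of the PRP and FR methods, and found examples on which these do not outperform steepest descent. Kuruzov et al. [4] ruled out acceleration for conjugate gradients with plane search. For the heavy-ball method with constant coefficients, Goujaud et al. [5] ruled out acceleration by means of cycles on roots of unity. Hernanz [6] then found its best factor for the distance to $x^*$, namely $1-(8+o(1))/\kappa$. The convergence proofs for constant coefficients do not apply to (0.2), whose coefficients depend on the iterates. How far can the rate of (0.2) be improved by the choice of $t$, and where does the improvement stop?

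In this paper we prove that
$$\Gamma(t,\kappa)=(1+o(1))\min\Big\{\frac{t^2}{\sqrt\kappa},\ \frac{16}{\kappa}\Big\}\quad\text{as }t\to0,\text{ uniformly in }\kappa>1. \tag{0.5}$$
This improves the angle estimate by the factor $\min\{\sqrt\kappa,16/t^2\}$ and shows that no further improvement is possible. The main work is to construct examples for the branch $t^2/\sqrt\kappa$, and to show that no run is slower than (0.5), even where the two branches meet.

Our examples are orthogonal sums of decaying rotations. This device was used for methods with constant coefficients by Pasechnyuk-Vilensky and Takáč [7] and by Pokutta and Stellato [8]. For the branch $16/\kappa$ we take the spiral of [5, 6] and add one component that makes the line searches exact.

Section 1 collects the basic properties of the iteration. Section 2 proves the convergence estimate. Section 3 gives the matching examples and completes the proof of (0.5). Section 4 treats the Goldstein line search, and Section 5 concludes.

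## 1. Algorithm

In Sections 1–3 we assume $f\in\mathcal F_{\mu,L}$ and study the following form of (0.2).

**Algorithm 1.1.**

Step 1: Choose $x_1\in R^n$ and $t>0$, and put $k=1$.

Step 2: Stop if $g_k=0$. Otherwise form $d_k$ by (0.2) and find $\alpha_k$ by exact line search.

Step 3: Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 2.

Write
$$s=\frac1{\sqrt{1+t^2}},\qquad c=\frac t{\sqrt{1+t^2}},\qquad h_k=-\frac{g_k}{\|g_k\|},\qquad u_k=\frac{d_k}{\|d_k\|}.$$
Exact line search and (0.2) give
$$h_k^\top u_{k-1}=0,\qquad u_k=ch_k+su_{k-1}\qquad(k\ge2). \tag{1.1}$$
Hence $d_k$ is a descent direction for every $t>0$.

**Lemma 1.1** ([9, Theorem 4]; for countable families see [4, Lemma 3.4]). *Let $(x_i,g_i,f_i)$ be a bounded, finite or countable family. There is an $f\in\mathcal F_{\mu,L}$ with $f(x_i)=f_i$ and $g(x_i)=g_i$ for all $i$ if and only if, for all $i,j$,*
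$$f_i-f_j-g_j^\top\Delta x\ge\frac\mu2\|\Delta x\|^2+\frac{\|\Delta g-\mu\Delta x\|^2}{2(L-\mu)}, \tag{1.2}$$
*where $\Delta x=x_i-x_j$ and $\Delta g=g_i-g_j$.*

Subtracting $\frac12\Delta g^\top\Delta x$ from both sides shows that the conditions for $(i,j)$ and $(j,i)$ together read
$$\Big|f_i-f_j-\tfrac12(g_i+g_j)^\top\Delta x\Big|\le\frac{(\Delta g-\mu\Delta x)^\top(L\Delta x-\Delta g)}{2(L-\mu)}. \tag{1.3}$$
Condition (1.2) is the lower bound on the expression inside the absolute value.

As long as $x^*$ has not been reached, define the scale-free quantities
$$\delta_k=1-\frac{F_{k+1}}{F_k},\qquad v_k=\frac{-g_k}{\sqrt{2\mu F_k}},\qquad y_k=\sqrt{\frac{\mu}{2F_k}}\,(x^*-x_k),\qquad \ell_k=\sqrt{\frac{\mu}{2F_k}}\,\|x_{k+1}-x_k\|,$$
$$w_k=v_k-\sqrt{1-\delta_k}\,v_{k+1},\qquad q_k=c\|v_k\|,\qquad b_k=c\,h_k^\top y_k,$$
$$z_k=u_k^\top y_k,\qquad r_k=\|y_k\|^2,\qquad a_k=v_k^\top y_k=q_kb_k/c^2 .$$

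**Lemma 1.2.** *For $k\ge2$,*
$$\delta_k\ge\ell_k^2+\frac{\|w_k-\ell_ku_k\|^2}{\kappa-1},\qquad u_k^\top w_k=q_k, \tag{1.4}$$
$$2a_k\ge1+r_k+\frac{\|v_k-y_k\|^2}{\kappa-1}, \tag{1.5}$$
$$z_k^2\le r_k\le1,\qquad 1\le\|v_k\|\le\sqrt\kappa,\qquad 0<b_k\le c,\qquad 0<a_k\le\sqrt\kappa . \tag{1.6}$$

*Proof.* Apply (1.2) to the pairs $(x_k,x_{k+1})$ and $(x^*,x_k)$, divide by $F_k$ and use (1.1). This gives (1.4) and (1.5). The bounds (1.6) follow from (1.5) and the standard inequalities $\frac\mu2\|x_k-x^*\|^2\le F_k$ and $2\mu F_k\le\|g_k\|^2\le2LF_k$. □

**Lemma 1.3.** *For $k\ge2$,*
$$|z_{k+1}-b_{k+1}-s(z_k-\ell_k)|\le\delta_k, \tag{1.7}$$
$$0\le2\ell_kz_k-r_k+r_{k+1}\le2\delta_k, \tag{1.8}$$
$$w_k^\top y_k=a_k-(1-\delta_k)a_{k+1}. \tag{1.9}$$

*Proof.* By definition, $\sqrt{1-\delta_k}\,y_{k+1}=y_k-\ell_ku_k$. The inner product of this identity with $u_k$ gives $|u_k^\top y_{k+1}-(z_k-\ell_k)|\le\delta_k$. Since $z_{k+1}=b_{k+1}+s\,u_k^\top y_{k+1}$ by (1.1), we obtain (1.7).

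Taking squared norms in the identity shows that the middle term of (1.8) equals $\ell_k^2+\delta_kr_{k+1}$, which lies in $[0,2\delta_k]$. The inner product with $v_{k+1}$ gives $v_{k+1}^\top y_k=\sqrt{1-\delta_k}\,a_{k+1}$, and hence (1.9). □

## 2. Linear convergence rate

Put $\Theta=\min\{c^2/\sqrt\kappa,\ 16/\kappa\}$.

**Theorem 2.1.** *For every $\eta\in(0,1/6)$ there is a $t_0(\eta)>0$ with the following property. If $0<t\le t_0(\eta)$ and $\kappa>1$, then there is an $N_0=N_0(\eta,t,\kappa)$ such that every run of Algorithm 1.1 on $\mathcal F_{\mu,L}$ satisfies*
$$F_{N+2}\le\big(1-(1-6\eta)\Theta\big)^NF_1\qquad\text{for all }N\ge N_0 .$$

The proof occupies the rest of this section. We may assume $F_{N+2}>0$. Let $\langle\cdot\rangle$ denote the mean over $k=2,\dots,N+1$. The arithmetic–geometric mean inequality gives $F_{N+2}\le(1-\langle\delta_k\rangle)^NF_1$. It therefore suffices to prove $\langle\delta_k\rangle\ge(1-6\eta)\Theta$, and we may assume
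$$\langle\delta_k\rangle\le\Theta. \tag{2.1}$$

All sequences below are bounded in terms of $\eta,t,\kappa$. We take $N_0$ so large that shifting the index by one changes each mean that we use by at most $c^4$. Averaging (1.7) then gives
$$\big|\langle b_k\rangle-s\langle\ell_k\rangle-(1-s)\langle z_k\rangle\big|\le\Theta+2c^4 . \tag{2.2}$$
Note that $1-s=c^2/(1+s)$.

### 2.1. The case $c\kappa^{1/4}\le\eta$

Let $A=\sqrt{2\kappa+2\sqrt\kappa}$. For real $\xi,\xi'$ we have $\xi+\sqrt\kappa\,\xi'=(\xi-\xi')+(\sqrt\kappa+1)\xi'$, so the Cauchy–Schwarz inequality gives
$$\frac{(\xi+\sqrt\kappa\,\xi')^2}{A^2}\le\xi'^2+\frac{(\xi-\xi')^2}{\kappa-1}. \tag{2.3}$$
Keeping only the component along $u_k$ in (1.4), we get $\sqrt{\delta_k}\ge(q_k+\sqrt\kappa\,\ell_k)/A$.

Put $P_k=(q_k+\sqrt\kappa\,b_k)/A$. Multiply (1.5) by $c^2$, keep only the components along $h_k$, and use (2.3). This yields $2q_kb_k\ge c^2+P_k^2$. On the other hand,
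$$2q_kb_k\le\frac{(q_k+\sqrt\kappa\,b_k)^2}{2\sqrt\kappa}=(\sqrt\kappa+1)P_k^2 .$$
Hence $P_k\ge c\kappa^{-1/4}$, and so
$$\sqrt{\delta_k}\ge c\kappa^{-1/4}-\frac{\sqrt\kappa}{A}(b_k-\ell_k).$$
By (2.2), $\langle b_k-\ell_k\rangle\le3c^2$. Therefore
$$\langle\delta_k\rangle^{1/2}\ge\langle\sqrt{\delta_k}\rangle\ge c\kappa^{-1/4}-3c^2\ge(1-3\eta)c\kappa^{-1/4},$$
which settles this case.

### 2.2. The case $c\kappa^{1/4}>\eta$

The threshold lies in this range. We need an elementary inequality, which is tight at $(Z,r)=(1,1)$ and, for $Z=0$, in the limit $r\to0$. These two situations correspond to the two branches of (0.5).

**Lemma 2.2.** *Let $|Z|\le\sqrt2$ and $r>Z^2/2$, and put $D=\dfrac{(1+r)^2}{1-Z^2/(2r)}$. Then*
$$3D^{1/3}\ge\psi(Z):=2+4Z+\big(\max\{0,\,1-\tfrac53Z\}\big)^2 .$$

*Proof.* Put $Y=|Z|$, $P=(1+r)/2$ and $\nu=2-Y^2/r$, so that $D=8P^2/\nu$. Use the Cauchy–Schwarz inequality, and then the tangents at $1$ of the convex functions $P^{4/3}$ and $\nu^{-2/3}$:
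$$(1+2Y)^2\le(1+2r)(1+2Y^2/r)=(4P-1)(5-2\nu)\le9P^{4/3}\nu^{-2/3}.$$
Thus $3D^{1/3}\ge2+4Y$, which proves the lemma for $Z\ge3/5$. For $Z\le-3/5$, the inequality $\psi(Z)\le2+4Y$ is equivalent to $25Y^2-42Y+9\le0$. This holds at $Y=3/5$ and at $Y=\sqrt2$, and so in between.

The case $Y=0$ is clear, so let $0<Y\le3/5$. Then $0<\psi(Z)\le\psi(Y)=3+\frac23Y+\frac{25}9Y^2$. We have $(\psi(Y)/3)^3=1+\frac23Y+Y^2p(Y)$, where the polynomial $p$ has positive coefficients and $p(3/5)<5$.

As a function of $r$, $D$ is least at the positive root of $4r^2=Y^2(1+3r)$. There $D=1+4r+3r^2$ and $r\ge\frac12Y+\frac38Y^2$. Hence
$$D\ge1+2Y+\tfrac94Y^2+\tfrac98Y^3\ge1+\tfrac23Y+5Y^2\ge(\psi(Y)/3)^3.$$
The second inequality holds because $\frac43-\frac{11}4Y+\frac98Y^2>0$ on $[0,3/5]$. □

In the rest of this subsection, the constants in $O(\cdot)$ depend only on $\eta$. Put
$$\chi=\kappa\Theta/2=\min\{c^2\sqrt\kappa/2,\ 8\}.$$
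Then $\eta^2/2\le\chi\le8$, $\kappa^{-1/2}=O(c^2)$ and $\Theta=O(c^4)$. Define
$$W_k=\frac{w_k}{\sqrt\chi},\quad Q_k=\frac{q_k}{\sqrt\chi},\quad B_k=\frac{2\sqrt\chi}{c^2}b_k,\quad \Lambda_k=\frac{2\sqrt\chi}{c^2}\ell_k,\quad Z_k=\frac{\sqrt\chi}2z_k .$$
Lemma 1.2 gives $Q_kB_k=2a_k\ge1+r_k$, $B_k\le6/c$ and $Z_k^2\le2z_k^2\le 2$. Since $4\chi^2\le c^4\kappa$ and $\|w_k\|\le\|w_k-\ell_ku_k\|+\ell_k$, it also gives
$$\Lambda_k^2+\|W_k\|^2\le\frac{\kappa\ell_k^2+\|w_k\|^2}{\chi}\le2(1+2\kappa^{-1/2})\frac{\delta_k}{\Theta}. \tag{2.4}$$
We show that the left-hand side has mean almost $2$ or more.

*Step 1: an inequality for each $k$.* Let
$$\theta_k=\frac{z_k}{r_k+\eta},\qquad \nu_k=1-\theta_kz_k\ge\frac\eta2,\qquad \sigma_k=\Big(\frac{1+r_k}{\nu_k^2}\Big)^{1/3},\qquad m_k=\sigma_k\theta_k .$$
Then $\|u_k-\theta_ky_k\|^2\le\nu_k$. Expanding $\|W_k-\sigma_k(u_k-\theta_ky_k)\|^2\ge0$ gives
$$\|W_k\|^2+2m_kW_k^\top y_k\ge2\sigma_kQ_k-\sigma_k^2\nu_k .$$
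Also $2\sigma_kQ_k+2B_k\ge4\sqrt{\sigma_k(1+r_k)}$. Apply Lemma 2.2 with $r=r_k+\eta$, and note that $\psi\le8$ on $[-\sqrt2,\sqrt2]$. We obtain
$$\|W_k\|^2+2m_kW_k^\top y_k+2B_k\ge3\Big(\frac{(1+r_k)^2}{\nu_k}\Big)^{1/3}\ge\frac{\psi(Z_k)}{(1+\eta)^{2/3}}\ge\psi(Z_k)-6\eta .$$
Since $\Lambda_k\ge0$, we also have
$$\Lambda_k^2-2\Lambda_k\big(1-\tfrac53Z_k\big)\ge-\big(\max\{0,1-\tfrac53Z_k\}\big)^2 .$$
The sum of the last two inequalities is
$$\Lambda_k^2+\|W_k\|^2\ge2-6\eta-2(B_k-\Lambda_k-2Z_k)-\tfrac{10}3\Lambda_kZ_k-2m_kW_k^\top y_k . \tag{2.5}$$

*Step 2: the last three terms have small means.* By (2.1), (2.4) and $Q_k\le\|W_k\|$, the means of $\Lambda_k^2$ and $Q_k^2$ are $O(1)$. From (2.2) and from the mean of (1.8) we get
$$\langle B_k-\Lambda_k-2Z_k\rangle=O(c^2),\qquad\langle\Lambda_kZ_k\rangle=O(c^2). \tag{2.6}$$
In particular $\langle B_k\rangle=O(1)$. Next, (1.9) gives
$$\langle m_kw_k^\top y_k\rangle=\langle(m_{k+1}-m_k+m_k\delta_k)\,a_{k+1}\rangle+O(c^4).$$
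The number $m_k$ is a smooth function of $(z_k,r_k)$ on the compact convex set $\{z^2\le r\le1\}$, and this function depends only on $\eta$. So (1.7) and (1.8) imply
$$m_{k+1}-m_k+m_k\delta_k=O\big(c^2B_{k+1}+c^2(\Lambda_k+1)+\delta_k\big).$$
Using $a_{k+1}=\frac12Q_{k+1}B_{k+1}\le\sqrt\kappa$ and $B_{k+1}\le6/c$, we find
$$c^2B_{k+1}a_{k+1}=O\big(\sqrt c\,Q_{k+1}\sqrt{B_{k+1}}\big),$$
$$c^2(\Lambda_k+1)a_{k+1}=O\big(c\,Q_{k+1}(\Lambda_k+1)\big),\qquad \delta_ka_{k+1}\le\sqrt\kappa\,\delta_k .$$
By the Cauchy–Schwarz inequality and (2.1), these three quantities have means $O(\sqrt c)$, $O(c)$ and $O(c^2)$. Hence
$$\langle m_kW_k^\top y_k\rangle=O(\sqrt c). \tag{2.7}$$

Now average (2.5) and use (2.4), (2.6) and (2.7). The result is $\langle\delta_k\rangle\ge(1-3\eta-O(\sqrt c))\Theta$. This is at least $(1-6\eta)\Theta$ when $t_0(\eta)$ is small enough, and Theorem 2.1 follows. □

## 3. Worst-case examples

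Multiplying $f$ by a positive constant does not change the iterates. We may therefore choose any $\mu,L$ with $L/\mu=\kappa$.

Identify $\mathbb C^J$ with $R^{2J}$. Take $\rho\in[s,1)$, angles $\omega_1,\dots,\omega_J\in[0,\pi]$, positive weights $p_j$ with sum $1$, and a real number $C$. Put
$$\zeta_j=\rho e^{i\omega_j},\qquad\lambda_j=(1-\zeta_j)(1-se^{-i\omega_j}),$$
$$M_j=\frac{\operatorname{Re}[(\lambda_j-\mu)(L-\bar\lambda_j)]}{2(L-\mu)},\qquad S_m=\sum_jp_j\sin\omega_j\sin m\omega_j .$$
Condition (3.2) below has the form of the lag conditions in [7]. Condition (3.1) expresses the exact line search.

**Lemma 3.1.** *Suppose that*
$$\sum_jp_j|1-\zeta_j|^2(\cos\omega_j-s)=0 \tag{3.1}$$
*and that, for all $m\ge1$,*
$$\big|C(1-\rho^{2m})-(\rho-s)\rho^mS_m\big|\le\sum_jp_jM_j|1-\zeta_j^m|^2 . \tag{3.2}$$
*Then Algorithm 1.1 has a run on some $f\in\mathcal F_{\mu,L}$ of $2J$ variables with $F_{k+1}=\rho^2F_k>0$ for all $k\ge2$. In particular $\Gamma(t,\kappa)\le1-\rho^2$.*

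*Proof.* Define
$$X_m=(\sqrt{p_j}\,\zeta_j^m)_j,\qquad G_m=(\lambda_j\sqrt{p_j}\,\zeta_j^m)_j,\qquad \Phi_m=\tfrac12G_m^\top X_m+C\rho^{2m}=\rho^{2m}\Phi_0 .$$
Since $\operatorname{Im}\lambda_j=-(\rho-s)\sin\omega_j$, we have
$$\tfrac12(G_0^\top X_m-G_m^\top X_0)=-(\rho-s)\rho^mS_m .$$
So (3.2) is exactly (1.3) for the pair $(0,m)$. Shifting both indices by one multiplies both sides by $\rho^2$. Hence all pairs of triples $(X_m,G_m,\Phi_m)$ with $m\ge0$ satisfy (1.3).

We add a starting point. Let $u$ be the unit vector along $X_0-X_{-1}$ and let $\lambda=(L+\mu)/2$. Consider the triple
$$(x_1,g_1,f_1)=(X_0-Ru,\ -\lambda Ru,\ \lambda R^2/2).$$
When it is paired with any of the previous triples, the left-hand side of (1.3) is $O(R)$ and the right-hand side is $(L-\mu)R^2/8+O(R)$, uniformly in $m$. For large $R$, Lemma 1.1 therefore gives an $f\in\mathcal F_{\mu,L}$ that interpolates all the triples. By continuity $f(0)=0$ and $g(0)=0$.

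The definition of $\lambda_j$ gives
$$X_{m+1}-X_m=-G_m+s\rho(X_m-X_{m-1}).$$
By (3.1) the two terms on the right are orthogonal. The second has length $s\|X_{m+1}-X_m\|$, so the first has length $c\|X_{m+1}-X_m\|$. Thus the directions of the steps obey (1.1), and each $X_m$ minimizes $f$ on the line of the step that reaches it. Since $d_1$ is a positive multiple of $u$, induction gives $x_{m+2}=X_m$. □

**Remark 3.1.** The value $\rho=s$ is always attained. Take $J=1$, $\omega_1=\arccos s$ and $C=0$. Then $\lambda_1=c^2$, and (3.2) holds whenever $\mu<c^2<L$.

### 3.1. The bound $16/\kappa$

The rotating component in the next lemma, and the way it is checked, follow [5, 6].

**Lemma 3.2.** *Let $K\ge2$ be an integer and $y=1-\cos(2\pi/K)$. Suppose that $\nu=(1-s)/y<1$, and let*
$$A\ge\frac{2s}\nu+\frac{1+s}{1-\nu}.$$
*Then, for every $\kappa>1$, the hypotheses of Lemma 3.1 can be met with $J\le2$, $C=0$ and $\rho=\max\{s,1-A/\kappa\}$.*

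*Proof.* By Remark 3.1 we may assume $d=\rho-s>0$. Take $\omega_1=0$ and $\omega_2=\omega=2\pi/K$. Since $\cos\omega<s<1$, there are weights that satisfy (3.1). Take
$$\mu=\lambda_1=(1-\rho)(1-s),\qquad L=\kappa\mu=A(1-s).$$
Then the first component contributes nothing to (3.2). For the second we have
$$|1-\zeta_2^m|^2\ge4\rho^m\sin^2\frac{m\pi}K,\qquad|\sin m\omega|\le2\sin^2\frac{m\pi}K\cot\frac\pi K,\qquad\sin\omega\cot\frac\pi K=2-y .$$
So it suffices that
$$d(2-y)\le2M_2=\operatorname{Re}(\lambda_2-\mu)-\frac{|\lambda_2-\mu|^2}{L-\mu}.$$
Here $\lambda_2-\mu=(\rho+s)y-id\sin\omega$, and $|\lambda_2-\mu|^2=4\rho sy^2+2d^2y$. From $d\le\rho(1-s)=\rho\nu y$ we get $\rho y-d\ge d(1-\nu)/\nu>0$. The requirement therefore becomes
$$L-\mu\ge2sy+\frac{(\rho+s)yd}{\rho y-d}.$$
Its right-hand side is at most
$$(1-s)\Big(\frac{2s}\nu+\frac{\rho+s}{1-\nu}\Big)\le(1-s)\big(A-(1-\rho)\big)=L-\mu .\qquad\square$$

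**Theorem 3.3.** *For all $t>0$ and $\kappa>1$, $\Gamma(t,\kappa)\le16/\kappa$.*

*Proof.* Write $1-s=\sin^2\phi$ with $0<\phi<\pi/2$, and take $K=\lfloor\pi/\phi\rfloor$. Then $\nu=(1-\xi)/2$, where
$$\xi=1-\frac{\sin^2\phi}{\sin^2(\pi/K)}\in[0,1).$$
If $K=2$, then $\xi=s<1/4$. If $K\ge3$, then $\phi\le\pi/3$, and concavity of the sine gives $\sin\phi/\sin(\pi/K)\ge K\phi/\pi\ge1-\phi/\pi$. Hence $\xi\le2\phi/\pi\le\frac4{3\sqrt3}\sin\phi$. In both cases $\xi^2\le\frac34(1-s)$, so
$$\frac{2s}\nu+\frac{1+s}{1-\nu}=\frac{8-(6+2\xi)(1-s)}{1-\xi^2}\le8 .$$
Lemma 3.2 with $A=8$ gives $\Gamma\le1-\rho^2\le2(1-\rho)\le16/\kappa$. □

### 3.2. The bound $t^2/\sqrt\kappa$

Here we use many rotations with nearly equal angles. Their phases drift apart long before the iterates shrink. This allows $C$ to be close to the largest value permitted by (3.2), which gives the sharp constant.

**Theorem 3.4.** *For every $\eta\in(0,1)$ there is a $t_1(\eta)>0$ such that*
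$$\Gamma(t,\kappa)\le(1+\eta)\frac{c^2}{\sqrt\kappa}\qquad\text{for all }0<t\le t_1(\eta)\text{ and }\kappa>1 .$$

*Proof.* By Remark 3.1 we may assume $\sqrt\kappa>1+\eta$. Below, $o(1)$ denotes a real or complex quantity that tends to $0$ with $t$ for fixed $\eta$, uniformly in all other parameters.

*Step 1: the parameters.* Put
$$\mu=\frac{c^2}{\sqrt\kappa},\qquad L=c^2\sqrt\kappa,\qquad1-\rho^2=\frac{(1+\eta)c^2}{\sqrt\kappa},\qquad\Omega=c^{5/4},\qquad T_m=\frac{(1-\rho^m)^2}{\rho^m}.$$
Then $s<\rho<1$. Choose $J\ge2$ so large that $\eta T_m\ge6$ for all $m>\pi J/\Omega$. Let
$$p_j=\frac1J,\qquad\omega_j=\omega_0+\Big(j-\frac{J+1}2\Big)\frac\Omega J\qquad(1\le j\le J).$$
The left-hand side of (3.1) is positive for $\omega_0=\arccos s-\Omega$ and negative for $\omega_0=\arccos s+\Omega$. Fix an $\omega_0$ in between for which (3.1) holds. Then
$$\omega_j=(1+o(1))c,\qquad|1-\zeta_j|=(1+o(1))c,\qquad\lambda_j=(1+o(1))c^2,$$
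$$M:=\min_jM_j=(1+o(1))\,\frac{c^2}2\cdot\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Take $C=(1-\eta)M$. It remains to check (3.2).

*Step 2: a reduction.* Define
$$D_m^2=\sum_jp_j|1-e^{im\omega_j}|^2,\qquad U_m=2(1-\eta)(1-\rho^m),\qquad V_m=\frac{(\rho-s)S_m}M .$$
After division by $M\rho^m$, the left-hand side of (3.2) is $|(1-\eta)T_m+U_m-V_m|$, and the right-hand side is at least $T_m+D_m^2$. So (3.2) follows from
$$|U_m-V_m|\le D_m^2+\eta T_m. \tag{3.3}$$
We have $|S_m|\le(1+o(1))cD_m$, $\ \rho-s\le(\frac12+o(1))c^2(1-\kappa^{-1/2})$ and $1-\rho\le(\frac12+o(1))c^2$. For small $t$ it follows that
$$0\le U_m\le\min\{(1-\tfrac\eta2)mc^2,\ 2-2\eta\},$$
$$|V_m|\le(1+\kappa^{-1/2}+o(1))\,cD_m\le(2-\tfrac\eta3)\,cD_m\le 4c .$$

*Step 3: the lags $m\ge2$.* We verify (3.3) in five ranges.

(i) Let $2\le m\le7$. Then $D_m=(1+o(1))mc$ and $S_m>0$. So $U_m$ and $V_m$ both lie in $[0,D_m^2]$.

(ii) Let $8\le m\le3/c$. Then $m\omega_j\le\pi$ for all $j$, so $D_m\ge mc/2$. Hence $U_m+|V_m|\le\frac8mD_m^2\le D_m^2$.

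For the next two ranges we use $D_m^2=2-2K_m\cos m\omega_0\ge2-2|K_m|$, where
$$K_m=\frac1J\sum_j\cos m(\omega_j-\omega_0)=\frac{\sin(m\Omega/2)}{J\sin(m\Omega/(2J))}.$$

(iii) Let $3/c<m\le2\pi/\Omega$. Then $K_m\ge0$. We have $1-\cos\xi\ge2\xi^2/\pi^2$ for $|\xi|\le\pi$, and $\frac1J\sum_j(\omega_j-\omega_0)^2\ge\Omega^2/16$. Hence $D_m^2\ge m^2c^{5/2}/40$. It follows that $U_m/D_m^2=O(c^{1/2})$ and $|V_m|/D_m^2=O(c^{3/4})$.

(iv) Let $2\pi/\Omega<m\le\pi J/\Omega$. Then $|K_m|\le\pi/(m\Omega)<1/2$, so $D_m^2\ge1$. This suffices if $mc^2\le1/2$. Otherwise $m\Omega\ge\frac12c^{-3/4}$, so $D_m^2\ge2-o(1)$, while $U_m+|V_m|\le2-2\eta+4c$.

(v) Let $m>\pi J/\Omega$. Then $U_m+|V_m|\le6\le\eta T_m$.

*Step 4: the lag $m=1$.* We have $U_1\le D_1^2$ and $V_1\ge0$. This gives the required upper bound on the expression inside the absolute value in (3.2). The lower bound is (1.2) for the pair $(X_0,X_1)$. Since $G_1^\top(X_0-X_1)=0$ by (3.1), it reads
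$$(1-\rho^2)\Phi_0\ge\sum_jp_j|1-\zeta_j|^2\Big(\frac\mu2+\frac{|\lambda_j-\mu|^2}{2(L-\mu)}\Big)=(1+o(1))\frac{c^4}{\sqrt\kappa+1}.$$
On the other hand,
$$\Phi_0=\frac12\sum_jp_j\operatorname{Re}\lambda_j+(1-\eta)M\ge\Big(1-\frac\eta2+o(1)\Big)\frac{c^2\sqrt\kappa}{\sqrt\kappa+1}.$$
As $(1+\eta)(1-\eta/2)>1$, the lower bound holds for small $t$. Lemma 3.1 now applies. □

### 3.3. The exact rate

**Theorem 3.5.** *For Algorithm 1.1 on $\mathcal F_{\mu,L}$, with the number of variables unrestricted, the following statements hold.*

(a) $\displaystyle\lim_{t\to0}\ \sup_{\kappa>1}\left|\frac{\Gamma(t,\kappa)}{\min\{t^2/\sqrt\kappa,\ 16/\kappa\}}-1\right|=0.$

(b) *There are absolute constants $C_1,C_2>0$ such that, for all $t>0$ and $\kappa>1$,*
$$C_1\Big(\kappa+\frac{\sqrt\kappa}{t^2}\Big)\le\frac1{\Gamma(t,\kappa)}\le C_2\Big(\kappa+\frac{\sqrt\kappa}{t^2}\Big).$$

(c) *For every fixed $a>0$, $\displaystyle\lim_{\kappa\to\infty}\kappa\,\Gamma(a\kappa^{-1/4},\kappa)=\min\{a^2,16\}$.*

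*Proof.* Part (a) follows from Theorems 2.1, 3.3 and 3.4, since $c/t\to1$. It implies (c), and it implies (b) for $t$ below some absolute constant $t_2$.

For $t\ge t_2$, the quantity $\kappa+\sqrt\kappa/t^2$ is within an absolute factor of $\kappa$. Exact line search and (1.1) give $F_k-F_{k+1}\ge c^2\|g_k\|^2/(2L)\ge c^2F_k/\kappa$. With Theorem 3.3 we get $c^2/\kappa\le\Gamma\le16/\kappa$, which proves (b). □

**Remark 3.2.** The rate theorem in [1] assumes that $f$ is twice continuously differentiable. Theorem 3.5 remains true if the supremum in (0.4) is restricted to $C^\infty$ functions.

To see this, fix $N$ and take one of the examples in $\mathcal F_{\mu',L'}$, where $\mu<\mu'<L'<L$. Mollify it. Then restore its values and gradients at $x_1,\dots,x_N,x^*$ by adding affine functions multiplied by fixed cut-off functions with disjoint supports. These corrections tend to zero in $C^2$ with the mollification radius. For a small radius we obtain a smooth member of $\mathcal F_{\mu,L}$ with the same ratio $F_N/F_1$. Finally, the bounds in Theorems 3.3 and 3.4 are continuous in $\kappa$, so we may let $L'/\mu'\to\kappa$.

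## 4. The rate with the Goldstein line search

We return to the setting of [1]. The next result removes the factor $(t-1)^2$ and one power of $\kappa$ from the estimate obtained there. It also shows that the remaining power of $\kappa$ is needed for every $t>1$.

**Theorem 4.1.** *Let $t>1$, $\kappa>1$ and $0<\mu_1<1/2<\mu_2<1$. Then*
$$\frac{\mu_1(1-\mu_2)}{8\kappa}\le\Gamma_G(t,\kappa)\le\frac{24}\kappa .$$

*Proof.* Let $\vartheta_k$ be the angle between $d_k$ and $-g_k$. Since $t>1$, we have $\vartheta_k<\pi/2$. The right-hand inequality of (0.3) and the Lipschitz condition give $\alpha_k\|d_k\|\ge2(1-\mu_2)\|g_k\|\cos\vartheta_k/L$. The left-hand inequality then gives
$$\delta_k\ge\frac{4\mu_1(1-\mu_2)\cos^2\vartheta_k}{\kappa}. \tag{4.1}$$
By convexity, the Lipschitz condition and (0.3),
$$\frac{\|g_{k+1}-g_k\|^2}{2L}\le F_{k+1}-F_k-\alpha_kg_k^\top d_k\le\frac{F_k-F_{k+1}}{\mu_1}.$$
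So $\delta_k\ge\mu_1/(4\kappa)$ if $\|g_{k+1}-g_k\|\ge\|g_k\|/2$.

Otherwise the angle between $h_k$ and $h_{k+1}$ is at most $\pi/6$, and the angle between $u_k$ and $h_{k+1}$ is at most $2\pi/3$. The vector $d_{k+1}$ is a nonnegative combination of $h_{k+1}$ and the bisector $h_{k+1}+u_k$. Hence $\vartheta_{k+1}\le\pi/3$, and (4.1) gives $\delta_{k+1}\ge\mu_1(1-\mu_2)/\kappa$. In both cases
$$F_{k+2}\le\Big(1-\frac{\mu_1(1-\mu_2)}{4\kappa}\Big)F_k,$$
which proves the first inequality.

For the second, apply Lemma 3.2 with $K=2$ and $A=12$. This is allowed because $s<1/\sqrt2$ gives $4s/(1-s)+2<12$. In this example the left-hand side of (3.2) vanishes. Since $g_{k+1}^\top d_k=0$, it follows that $F_k-F_{k+1}=-\frac12\alpha_kg_k^\top d_k$ for $k\ge2$. For $k=1$, the ratio $(F_1-F_2)/(-\alpha_1g_1^\top d_1)$ tends to $1/2$ as $R\to\infty$ in Lemma 3.1. Thus all steps satisfy (0.3) when $R$ is large, and $\Gamma_G\le1-\rho^2\le24/\kappa$. □

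## 5. Conclusions

For the Sun–Liu method with exact line search on $\mathcal F_{\mu,L}$, we have determined the order of the worst-case rate for all $t$ and $\kappa$, and its constant as $t\to0$. For large $\kappa$ the best possible value of $\kappa\Gamma$ is asymptotically $16$, against $4$ for steepest descent. Small values of $t$ attain it down to the threshold $t=4\kappa^{-1/4}$. At half of this threshold the method only matches steepest descent, and for smaller multiples of $\kappa^{-1/4}$ it is slower. With the Goldstein line search and $\mu_1<1/2<\mu_2$, no $t>1$ improves the order $1/\kappa$.

We have not determined the exact constant for a fixed $t$. The number of variables in Theorem 3.4 depends on $t$ and $\kappa$, and the constant may differ in a fixed dimension. Finally, our bounds concern estimates that are uniform over the class, so an individual twice differentiable function may have a faster local rate.
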